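# A Sharp Tail Condition for Adaptive Learning Control with an Estimated Dead Zone under Symmetric Log-Concave Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Shen and Tayebi proposed an adaptive iterative learning controller for non-affine systems of arbitrary relative degree, in which the width of a dead zone is estimated together with the parameters. Their analysis requires bounded disturbances, and their simulations suggest that Gaussian ones are tolerated as well. For i.i.d. disturbances with an even log-concave density, we determine exactly when the scheme is self-tuning, meaning that its average squared prediction bias vanishes, for all admissible plants and bounded references. This holds if and only if the disturbance is unbounded and its mean excess function is integrable. For densities proportional to $e^{-|x|^\alpha}$, $\alpha\ge1$, the condition is $\alpha>2$. Thus Gaussian noise of any positive variance defeats the scheme: on a fixed linear plant, a suitable deterministic $0/1$ reference produces a bias of at least $1/5$ on a set of iterations of upper density one. When the condition holds, we find the worst-case number of biased iterations. We also show that slowing the adaptation of the width restores self-tuning under Gaussian noise and preserves the guarantee for bounded disturbances.

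## I. Introduction

A dead zone is a classical protection against parameter drift in adaptive control. Adaptation is suspended whenever the prediction error could be explained by the disturbance [2], [3], [4, Sec. 10.4]. If no disturbance bound is available, the width of the dead zone can itself be adapted; see, e.g., [5].

Gao, Shen and Tayebi [1] use this idea in adaptive iterative learning control (AILC). Their gradient descent parametric adaptation (GDPA) law handles non-affine systems, high relative degrees and iteration-varying references. They bound the asymptotic error in terms of the disturbance supremum and the initial estimation error. They also remark that some unbounded disturbances could be accommodated, and they report good behavior in a simulation with Gaussian noise. We ask how far their boundedness assumption can be relaxed.

Stochastic adaptive control supplies a natural standard, namely that the error caused by the unknown parameters should vanish on average. Stochastic gradient and least-squares regulators meet this standard [6], [7], and their analysis is still being refined [8]. Those results rely on gains that decrease as data accumulate. The GDPA law has a constant gain, and under unbounded noise its dead zone keeps widening. We know of no earlier characterization of the disturbances for which such a law is self-tuning.

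Our analysis borrows several ideas. The basic Lyapunov inequality is a rearrangement of the one in [1]. Becker, Kumar and Wei [9] observed that, in regulation, gradient updates are orthogonal to the current estimate. Drift followed by a burst of error is described by Anderson [10]. The control of sample maxima is classical [11].

The contributions are as follows. All stochastic statements concern i.i.d. disturbances with an even log-concave density.

- We give a necessary and sufficient condition for the scheme of [1] to be self-tuning on its whole class of plants, for every relative degree and every allowed gain. Under this condition, the asymptotic mean-square error bound does not involve the initial estimate.
- We construct a linear example in which Gaussian noise causes recurring, long-lasting errors, although the initial estimate is exact.
- Under the condition, we bound the number of biased iterations and give a matching example.
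- Within a family of width updates that all keep the guarantee of [1], we identify exactly those that are self-tuning under Gaussian noise.

Section II states the problem and Section III describes the controller. Section IV gives the criterion and the lower bounds, and Section V the modified design. Section VI treats specific densities, and Section VII concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $x_+=\max\{x,0\}$. The closed ball with center $c$ and radius $R$ is $\mathcal B(c,R)$. The letter $C$ denotes deterministic constants that do not depend on the iteration.

## II. Problem Formulation

As in [1], consider

$$x_k(t+\rho)=\theta(t)^\top f(X_k(t),u_k(t))+w_k(t),\tag{1}$$

where $k\ge1$ is the iteration, $t\in\{0,\dots,T-\rho\}$, and $X_k(t)=[x_k(t+\rho-1),\dots,x_k(t)]^\top$. The state and input are scalar. The smooth function $f$ is known, and $\theta(t)\in\mathbb R^p$ is unknown. The tracking error is $e_k(t)=x_k(t)-r_k(t)$.

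**Assumption 1.** Each $\theta(t)$ lies in a known ball $\mathcal B=\mathcal B(c,R)$. For some $d_0>0$, $|\phi^\top\partial_uf(X,u)|>d_0$ for all $\phi\in\mathcal B$, $X$ and $u$.

**Assumption 2.** The function $f$ is globally Lipschitz, with constant $L$ in $X$.

**Assumption 3.** The references and the initial values $x_k(0),\dots,x_k(\rho-1)$ are deterministic, known, and bounded uniformly in $k$.

An *admissible problem* consists of a system and tasks satisfying Assumptions 1–3, together with initial estimates $\hat\theta_1(t)\in\mathcal B$. The next assumption replaces the disturbance bound of [1].

**Assumption 4.** The $w_k(t)$ are independent copies of a random variable $w$ with an even log-concave density and variance $\sigma^2$.

Define

$$S(x)=\mathbb P(w>x),\qquad \Psi(x)=\mathbb E(w-x)_+,\qquad \mu(x)=\Psi(x)/S(x).$$

The *mean excess function* $\mu$ is defined wherever $S>0$. Under Assumption 4, $S$ is log-concave and $\mu$ is nonincreasing [12]. If $w$ is unbounded, we define $b_K$ by $S(b_K)=1/K$ for $K\ge2$.

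Write $f_k(t)=f(X_k(t),u_k(t))$. The *bias* and the *prediction error* of an estimate $\hat\theta_k(t)$ are

$$v_k(t)=(\theta(t)-\hat\theta_k(t))^\top f_k(t),\qquad \varpi_k(t)=x_k(t+\rho)-\hat\theta_k(t)^\top f_k(t)=w_k(t)+v_k(t).$$

**Definition 1.** A scheme is *self-tuning* on a problem if $K^{-1}\sum_{k\le K}v_k(t)^2\to0$ almost surely (a.s.) for every $t$.

*Objective:* Find all disturbances satisfying Assumption 4 for which the scheme of [1] is self-tuning on every admissible problem.

## III. The AILC Scheme

### A. Parameter Adaptation

Fix $t$ and omit it from the notation. Let $0<\eta<2$, $m_k^2=1+\|f_k\|^2$ and $\hat w_1=0$. We consider the laws

$$\Delta_k=\frac{\eta\,(|\varpi_k|-\hat w_k)_+}{m_k^2},\qquad \hat\theta_{k+1}=\operatorname{Proj}_{\mathcal B}\big(\hat\theta_k+\Delta_k\operatorname{sgn}(\varpi_k)f_k\big),\tag{2}$$

$$\int_{\hat w_k}^{\hat w_{k+1}}g(x)\,dx=\Delta_k.\tag{3}$$

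The *weight* $g$ is continuous and nondecreasing on $[0,\infty)$, with $1\le g(x)\le C(1+x)$. The choice $g\equiv1$ gives $\hat w_{k+1}=\hat w_k+\Delta_k$ and is exactly the GDPA law of [1].

### B. State Estimation and Control Input

At time $t$, put $x^e(j)=x_k(j)$ for $j\le\max\{t,\rho-1\}$, and compute

$$x^e(j+\rho)=\hat\theta_k(j)^\top f(X^e(j),u_k(j)),\qquad \max\{0,t-\rho+1\}\le j\le t,$$

where $X^e(j)=[x^e(j+\rho-1),\dots,x^e(j)]^\top$. The input $u_k(t)$ is the solution of $x^e(t+\rho)=r_k(t+\rho)$, which exists and is unique by Assumption 1. This is the implicit controller of [1].

**Proposition 1.** For every admissible problem, weight and disturbance sequence, with $\Lambda=1+(\|c\|+R)L$ and $\tilde\theta_k=\hat\theta_k-\theta$,

$$m_k(t)\le C\Big(1+\sum_{i<t}|w_k(i)|\Big),\tag{4}$$

$$|e_k(t+\rho)|\le\sum_{i=0}^{\min\{t,\rho-1\}}\Lambda^i|\varpi_k(t-i)|,\tag{5}$$

$$\|\tilde\theta_{k+1}\|^2-\|\tilde\theta_k\|^2\le2\int_{\hat w_k}^{\hat w_{k+1}}(|w_k|-x)g(x)\,dx-\frac{2-\eta}{\eta}m_k^2\Delta_k^2.\tag{6}$$

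*Proof:* See Appendix A.

## IV. Convergence Analysis

The main result is the following criterion.

**Theorem 1.** Fix $\rho\ge1$ and $0<\eta<2$, and let Assumption 4 hold. The scheme with $g\equiv1$ is self-tuning on every admissible problem of relative degree $\rho$ if and only if

$$w\text{ is unbounded}\quad\text{and}\quad\int_0^\infty\mu(x)\,dx<\infty.\tag{7}$$

*Proof:* Sufficiency is Theorem 2(a). Necessity follows from Theorem 3 and Proposition 2. ∎

Let $N_K(\varepsilon,t)$ be the number of iterations $k\le K$ with $|v_k(t)|>\varepsilon$.

**Theorem 2.** Let Assumption 4 and (7) hold, let $g\equiv1$, and let $\varepsilon,\delta>0$.

(a) On every admissible problem the scheme is self-tuning, and a.s., for all $t$ and all large $K$,

$$N_K(\varepsilon,t)\le 1/S(b_K-\varepsilon+\delta).\tag{8}$$

(b) For every $\gamma>0$ there is an admissible problem on which, with probability at least $1-\gamma$, for all large $K$,

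$$N_K(\varepsilon,0)\ge 1/S(b_K-\varepsilon-\delta).$$

*Proof:* See Appendix C.

**Corollary 1.** Under the conditions of Theorem 2, on every admissible problem,

$$\limsup_{K\to\infty}\Big(\frac1K\sum_{k\le K}e_k(t+\rho)^2\Big)^{1/2}\le\sigma\sum_{i=0}^{\rho-1}\Lambda^i\quad\text{a.s.}$$

For $\rho=1$, the average squared error converges a.s. to the minimum-variance value $\sigma^2$.

*Proof:* Self-tuning and the strong law give $K^{-1}\sum_{k\le K}\varpi_k(t)^2\to\sigma^2$. Apply Minkowski's inequality to (5). For $\rho=1$, $e_k(t+1)=\varpi_k(t)$. ∎

We next give the counterexample. It covers every bounded weight. Put $\beta=(\sup g)^{1/2}$, so that $\beta=1$ for the law of [1]. Take $T=\rho$ and

$$\begin{gathered}x_k(\rho)=\theta^{(1)}x_k(0)+\theta^{(2)}u_k(0)+w_k(0),\qquad x_k(0)=\dots=x_k(\rho-1)=10^{-3}/\beta,\\ \hat\theta_1=\theta=\beta(0,21)^\top,\qquad c=\beta(0,40)^\top,\qquad R=20\beta.\end{gathered}\tag{9}$$

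With any bounded deterministic reference, this is an admissible problem.

**Theorem 3.** Let Assumption 4 hold with $w$ unbounded and $\int_0^\infty\mu=\infty$. Let $g$ be bounded and $0<\eta<2$. There is a deterministic sequence $r_k(\rho)\in\{0,1\}$ for which system (9) satisfies, a.s.,

$$\limsup_{K\to\infty}\frac{N_K(1/5,0)}K=1,\qquad \limsup_{K\to\infty}\frac1K\sum_{k\le K}e_k(\rho)^2\ge\sigma^2+\frac1{25}.$$

*Proof:* See Appendix D.

**Remark 1.** For Gaussian noise, $\mu(x)\sim\sigma^2/x$, so Theorem 3 applies for every $\sigma>0$. By contrast, take $\rho=1$, $g\equiv1$ and disturbances bounded by $\bar w$. Then [1, Corollary 1] bounds the asymptotic error on the same plant by $2\bar w$.

**Remark 2.** While the reference is zero, each update adds its squared length to $\|\hat\theta_k\|^2$ before projection. The sum of these squares diverges when $\int\mu$ does, so the estimate drifts. When the reference changes, the dead zone can absorb the resulting bias before the estimate is corrected. The reference in Theorem 3 depends on $\eta$, $g$ and the disturbance distribution, and its constant stretches may be extremely long. The theorem therefore conflicts with neither the theorems nor the finite simulations of [1].

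Bounded disturbances fail the criterion for a simpler reason: adaptation can stop while a bias remains.

**Proposition 2.** Let $g\equiv1$ and $|w_k(t)|\le\bar w$, where $\bar w>0$. There is an admissible problem on which $|v_k(0)|\ge2\bar w/3$ for all $k\ge2$ and all such disturbances.

*Proof:* See Appendix E.

## V. Modified AILC Design

By Theorem 3, reducing the gain of the width update by a constant factor does not remove the failure. A gain that tends to zero as the width grows does remove it, provided that

$$w\text{ is unbounded}\quad\text{and}\quad\mu(x)\ln x\to0\ \text{ as }x\to\infty.\tag{10}$$

Gaussian noise satisfies (10). Condition (7) also implies (10), because a nonincreasing integrable $\mu$ satisfies $x\mu(x)\to0$.

**Theorem 4.** Consider any admissible problem.

(a) For every weight and every disturbance sequence with $|w_k(t)|\le\bar w$,

$$\limsup_{k\to\infty}|e_k(t+\rho)|\le\sum_{i=0}^{\min\{t,\rho-1\}}\Lambda^i\Big(\bar w+\sqrt{2V_0(t-i)}\Big),$$

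where $2V_0(t)=\|\tilde\theta_1(t)\|^2+\bar w^2$.

(b) If $g$ is unbounded and Assumption 4 and (10) hold, then the scheme is self-tuning and satisfies (8).

*Proof:* See Appendix F.

Part (a) is the guarantee of [1, Theorem 1], with explicit constants. Combining part (b) with Theorem 3 gives a second criterion.

**Corollary 2.** Under i.i.d. centered Gaussian disturbances of positive variance, the scheme (2)–(3) is self-tuning on every admissible problem if and only if its weight is unbounded.

**Remark 3.** The weight $g(x)=1+x$ changes one line of the algorithm of [1], namely

$$\hat w_{k+1}=\sqrt{(1+\hat w_k)^2+2\Delta_k}-1.$$

It requires no information about the disturbance.

## VI. Examples

For the densities below, which are proportional to $e^{-U(x)}$, l'Hôpital's rule gives $\mu(x)\sim1/U'(x)$ and $-S'(x)/S(x)\sim U'(x)$.

### A. Example 1

Let $U(x)=|x|^\alpha$ with $\alpha\ge1$. The law of [1] is self-tuning on all admissible problems exactly when $\alpha>2$. The law of Remark 3 is self-tuning for every $\alpha>1$. For $\alpha>2$, (8) becomes

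$$N_K(\varepsilon,t)\le K\exp\big(-(\alpha\varepsilon+o(1))(\ln K)^{1-1/\alpha}\big).$$

By Theorem 2(b), the constant $\alpha\varepsilon$ cannot be increased for the law of [1]. In particular, no bound $O(K^{1-a})$ with $a>0$ holds on the whole class.

### B. Example 2

Let $U(x)=x^2\ln^q(e+|x|)$ with $q\ge0$. Then $\mu(x)\sim1/(2x\ln^qx)$, and (7) holds exactly when $q>1$. The threshold thus differs from the Gaussian case by one logarithmic factor in the exponent.

## VII. Conclusions

For i.i.d. symmetric log-concave disturbances, the AILC scheme of [1] is self-tuning on its whole class exactly when the disturbance is unbounded and has an integrable mean excess function. Gaussian noise narrowly fails this condition, and a slower width update removes the failure. Our lower bounds concern the laws (2)–(3), not arbitrary controllers. Asymmetric disturbances remain open, as does a suitable modification for Laplace noise, which violates (10).

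## Appendix

### A. Proof of Proposition 1

All estimates lie in $\mathcal B$, and $\|f(X,u)\|\le C(1+\|X\|+|u|)$. Suppose the states up to time $t+\rho-1$ and the inputs up to time $t-1$ obey a bound of the form (4). Then so does $X^e(t)$. So does the next input, since

$$d_0|u_k(t)|\le|\hat\theta_k(t)^\top f(X^e(t),0)-r_k(t+\rho)|.$$

Equation (1) then bounds $x_k(t+\rho)$, with the additional term $|w_k(t)|$. Induction on $t$ gives (4).

For (5), let $z_j=x_k(j+\rho)-x^e(j+\rho)$. This is zero for $j<\max\{0,t-\rho+1\}$. For the remaining $j\le t$,

$$|z_j|\le|\varpi_k(j)|+(\Lambda-1)\sum_{i<j}|z_i|.$$

Hence $\sum_{i\le j}|z_i|\le|\varpi_k(j)|+\Lambda\sum_{i<j}|z_i|$. Since $e_k(t+\rho)=z_t$, (5) follows.

For (6), we may assume $\Delta_k>0$. Then $\operatorname{sgn}(\varpi_k)v_k\ge\hat w_k+m_k^2\Delta_k/\eta-|w_k|$. Projection is nonexpansive, so

$$\begin{aligned}\|\tilde\theta_{k+1}\|^2-\|\tilde\theta_k\|^2&\le-2\Delta_k\operatorname{sgn}(\varpi_k)v_k+\Delta_k^2(m_k^2-1)\\&\le2\Delta_k(|w_k|-\hat w_k)-\Delta_k^2-\frac{2-\eta}\eta m_k^2\Delta_k^2.\end{aligned}$$

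Since $x-\hat w_k\le\int_{\hat w_k}^xg$ for $x\ge\hat w_k$, we have $2\int_{\hat w_k}^{\hat w_{k+1}}(x-\hat w_k)g(x)\,dx\le\Delta_k^2$. Together with (3), this gives (6). ∎

### B. Probabilistic Lemmas

In this subsection Assumption 4 holds, $w$ is unbounded, and $t$ is fixed. Let $\mathcal F_k$ be generated by the disturbances of iterations before $k$ and by $w_k(i)$, $i<t$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The quantities $f_k,v_k,\hat\theta_k,\hat w_k$ are $\mathcal F_k$-measurable, and $w_k=w_k(t)$ is independent of $\mathcal F_k$.

Since $|v_k|\le2R\|f_k\|\le Rm_k^2$,

$$\Delta_k\le\eta\big((|w_k|-\hat w_k)_++R\big).\tag{11}$$

In particular, $\Delta_k$ has moments of all orders.

**Lemma 1.** Let $Y_k\ge0$ be square-integrable and $\mathcal F_{k+1}$-measurable, and put $A_K=\sum_{k\le K}\mathbb E_kY_k$. Then $\sum Y_k<\infty$ a.s. on $\{A_\infty<\infty\}$. If also $\mathbb E_kY_k^2\le C\,\mathbb E_kY_k$, then $A_K^{-1}\sum_{k\le K}Y_k\to1$ a.s. on $\{A_\infty=\infty\}$.

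*Proof:* This is standard. The first claim follows from $\mathbb E\sum_kY_k\mathbf 1\{A_k\le a\}\le a$. For the second, the martingale $\sum_{k\le K}Y_k-A_K$ has predictable quadratic variation at most $CA_K$. A square-integrable martingale converges a.s. where this variation is finite, and is of smaller order than the variation elsewhere [13, Secs. 12.13–12.14]. ∎

**Lemma 2.** For every weight and every integer $q\ge1$,

$$\mathbb E_k\Delta_k\ge\eta m_k^{-2}\,\Psi(\hat w_k-|v_k|),\tag{12}$$

$$\mathbb E_k\Delta_k^{q+1}\le(q+1)\eta(\mu(0)+R)\,\mathbb E_k\Delta_k^q,\tag{13}$$

$$\mathbb E_k\Delta_k^2\ge\tfrac12\eta m_k^{-2}\mu(\hat w_k)\,\mathbb E_k\Delta_k,\tag{14}$$

$$\mathbb E_k\big[\Delta_k(|w_k|-\hat w_k)_+\big]\le4\mu(\hat w_k)\,\mathbb E_k\Delta_k.\tag{15}$$

*Proof:* Put $D=\hat w_k$, $v=|v_k|$, $a=\eta/m_k^2$ and $I_q(y)=\mathbb E(w-y)_+^q$. By symmetry,

$$\mathbb E_k\Delta_k^q=a^q\big(I_q(D-v)+I_q(D+v)\big).$$

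This gives (12).

Since $\mu$ is nonincreasing,

$$I_{q+1}(y)=(q+1)q\int_0^\infty s^{q-1}\mu(y+s)S(y+s)\,ds\le(q+1)\mu(y)I_q(y).\tag{16}$$

The function $y+\mu(y)=\mathbb E[w\mid w>y]$ is nondecreasing, so $\mu(D\pm v)\le\mu(-v)\le\mu(0)+v$. Since $a(\mu(0)+v)\le\eta(\mu(0)+R)$, (13) follows.

The Cauchy–Schwarz inequality gives $I_2(y)\ge\mu(y)I_1(y)$. Apply this at $y=D-v$, and use $\mu(D-v)\ge\mu(D)$ and $I_1(D-v)\ge I_1(D+v)$. This proves (14).

Finally, the left side of (15) is at most $2a(I_2(D)+vI_1(D))$. By (16), this is at most

$$4a\mu(D)\big(I_1(D)+vS(D)\big)\le4a\mu(D)I_1(D-v).$$

Now use (12). ∎

Let $M_K=\max_{k\le K,\,i}|w_k(i)|$. Since $w$ is unbounded, $M_K\to\infty$ a.s.

**Lemma 3.** Under (10), for all $\delta,q>0$,

$$\lim_{x\to\infty}x^q\,\frac{S(x+\delta)}{S(x)}=0,\qquad\sum_{k\ge2}S(b_k+\delta)<\infty.\tag{17}$$

Moreover, $\limsup_K(M_K-b_K)\le0$ a.s.

*Proof:* Since $(\ln\Psi)'=-1/\mu$,

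$$\delta S(x+2\delta)\le\Psi(x+\delta)\le\mu(x)S(x)e^{-\delta/\mu(x)}.$$

As $\delta$ is arbitrary, (10) gives the limit. Next put $y_n=n\delta/2$. At most $1/S(y_{n+1})$ indices $k$ have $y_n\le b_k<y_{n+1}$. Together they contribute at most $S(y_{n+2})/S(y_{n+1})=O(n^{-2})$ to the series. The last claim follows from the Borel–Cantelli lemma. ∎

**Lemma 4.** Suppose that (10) holds and that

$$\limsup_{K\to\infty}(\hat w_{K+1}-M_K)\le0\quad\text{a.s.}\tag{18}$$

Then (8) holds and $K^{-1}\sum_{k\le K}v_k^2\to0$ a.s.

*Proof:* By Lemma 3, (4) and (18), a.s. for all large $K$ and all $k\le K$,

$$\hat w_k\le\hat w_{K+1}\le b_K+\delta,\qquad m_k^2\le Cb_K^2.$$

If $|v_k|>\varepsilon$, then (12) and $\Psi(y)\ge\delta S(y+\delta)$ give

$$\mathbb E_k\Delta_k\ge\frac{\eta\delta}{Cb_K^2}\,S(b_K-\varepsilon+2\delta).$$

On the other hand, Lemma 1 and (13) give

$$\sum_{k\le K}\mathbb E_k\Delta_k=O\Big(1+\sum_{k\le K}\Delta_k\Big)=O\Big(1+\int_0^{\hat w_{K+1}}g\Big)=O(b_K^2).$$

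Thus $N_K(\varepsilon,t)=O\big(b_K^4/S(b_K-\varepsilon+2\delta)\big)$. By (17), this is eventually at most $1/S(b_K-\varepsilon+3\delta)$. Since $\delta$ is arbitrary, (8) follows.

Taking $\delta=\varepsilon/2$ in (8) gives $N_K(\varepsilon,t)/K\le S(b_K)/S(b_K-\varepsilon/2)=o(b_K^{-2})$. Also $v_k^2\le Cb_K^2$ for $k\le K$. Hence $\limsup_KK^{-1}\sum_{k\le K}v_k^2\le\varepsilon^2$ for every $\varepsilon>0$. ∎

### C. Proof of Theorem 2

*Part (a).* By Lemma 4, it suffices to prove (18). Put $h=2\eta(\mu(0)+R)$ and $\Delta_k'=\min\{\Delta_k,h\}$. Since $\Delta_k'\ge\Delta_k-\Delta_k^2/(4h)$, (13) gives $\mathbb E_k\Delta_k'\ge\frac34\mathbb E_k\Delta_k$. On every sample path,

$$\sum_k\mu(\hat w_k)\Delta_k'\le\sum_k\int_{\hat w_k}^{\hat w_k+\Delta_k'}\mu(x-h)\,dx\le\int_{-h}^\infty\mu<\infty.$$

By (15), the sum $Q=\sum_k\Delta_k(|w_k|-\hat w_k)_+$ therefore has finite mean, and is finite a.s.

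Let $\hat w_\infty=\lim_k\hat w_k$. For $0\le x<\hat w_\infty$, let $k(x)$ be the index with $\hat w_{k(x)}\le x<\hat w_{k(x)+1}$. Summing (6) gives

$$\int_0^{\hat w_\infty}(x-|w_{k(x)}|)_+\,dx\le\tfrac12\|\tilde\theta_1\|^2+Q<\infty.$$

Whenever $\hat w_{K+1}>M_K$,

$$\tfrac12(\hat w_{K+1}-M_K)^2\le\int_{M_K}^{\hat w_\infty}(x-|w_{k(x)}|)_+\,dx.$$

The right side is a tail of a convergent integral, and $M_K\to\infty$. This proves (18).

*Part (b).* We prove the claim with $5\delta$ in place of $\delta$. Take $T=\rho$, $f(X,u)=u$, $\theta=1$, $\mathcal B=[1,3]$, $\hat\theta_1=2$ and zero initial values. Put

$$d=\varepsilon+3\delta,\qquad k_j=2\lceil1/S(b_j+d)\rceil\quad(j\ge2).$$

We have $1/S(b_j+d)=j\,S(b_j)/S(b_j+d)$. The ratio on the right is at least one and is nondecreasing in $j$, because $S$ is log-concave. Hence the $k_j$ are distinct even integers, and $b_{k_j}\ge b_j+d$.

Set $r_k=2(\varepsilon+\delta)$ if $k=k_j$ for some $j\ge j_0$, and $r_k=0$ otherwise. When $r_k=0$ we have $f_k=0$. The estimate is then unchanged and $\Delta_k=\eta(|w_k|-\hat w_k)_+$.

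We first bound the width from below. Put $\delta'=\delta/3$. For $x\in\delta'\mathbb N$, let $Z_x$ count the odd $k<1/S(x+2\delta')$ with $w_k>x+\delta'$. By (17), this binomial variable has mean at least $x^2$ for large $x$. Chebyshev's inequality gives $\mathbb P(Z_x<x^2/2)\le4/x^2$. So a.s. $\eta\delta'Z_x>x$ for all large $x\in\delta'\mathbb N$.

Each counted iteration adds at least $\eta\delta'$ to the width, unless the width already exceeds $x$. For such $x$, therefore, $\hat w_k>x$ whenever $b_k\ge x+2\delta'$. It follows that $\hat w_k\ge b_k-\delta$ for all $k$ beyond an a.s. finite index that does not depend on $j_0$.

By this and (17), we can choose $j_0$ so that, with probability at least $1-\gamma$,

$$\hat w_{k_j}\ge b_j+\varepsilon+2\delta\quad\text{and}\quad|w_{k_j}|\le b_j+\delta\qquad\text{for all }j\ge j_0.$$

On this event, induction on $j\ge j_0$ shows that $\hat\theta_{k_j}=2$, $|v_{k_j}|=\varepsilon+\delta$ and $\Delta_{k_j}=0$.

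For large $K$, every $j\le1/S(b_K-d-\delta)$ has $k_j\le2+2/S(b_K-\delta)\le K$, by (17). Using (17) once more,

$$N_K(\varepsilon,0)\ge1/S(b_K-d-\delta)-j_0\ge1/S(b_K-\varepsilon-5\delta)$$

for large $K$. ∎

### D. Proof of Theorem 3

Write $r_k=r_k(\rho)$. For system (9), $\hat\theta_k^\top f_k=r_k$ and $e_k(\rho)=w_k+v_k$. Points of $\mathcal B$ satisfy $|\hat\theta^{(1)}|\le20\beta$ and $\hat\theta^{(2)}\ge20\beta$. Hence, for $r_k\in\{0,1\}$,

$$|u_k|\le1.02/\hat\theta_k^{(2)},\qquad 0.001\le\beta\|f_k\|\le0.052,\qquad m_k^2\le2.\tag{19}$$

Membership in $\mathcal B$ is equivalent to

$$2c^\top\hat\theta=80\beta\,\hat\theta^{(2)}\ge\|\hat\theta\|^2+1200\beta^2.\tag{20}$$

*Step 1: The width keeps up with the noise.* Put $G(x)=\int_0^xds/\Psi(s)$, and call $x>0$ *good* if $G(x)S(x)\le2$. Since $G\Psi\ge0$ and $(G\Psi)'=1-GS$, there are arbitrarily large good levels.

Let $\kappa=\eta/(2\beta^2)<1$ and $n(x)=\lceil6/(\kappa S(x))\rceil$. We claim that, for every good $x$, every $k$ and every $0/1$ reference,

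$$\mathbb P(\hat w_{k+n(x)}>x\mid\mathcal F_k)\ge\tfrac12.\tag{21}$$

Define the nondecreasing function $G_x$ by $G_x(y)=G(y)$ for $0\le y\le x$, and $G_x(y)=G(x)+1/S(x)$ for $y>x$. Then $0\le G_x\le3/S(x)$.

Suppose $D=\hat w_k\le x$. Let $s=1$ if $v_k\ge0$ and $s=-1$ otherwise. By (2), (3) and (19), the width increases by at least $Y=\kappa(sw_k-D)_+$. Hence

$$G_x(\hat w_{k+1})-G_x(D)\ge\frac{\min\{Y,x-D\}}{\Psi(D)}+\frac{\mathbf 1\{Y>x-D\}}{S(x)}.$$

Put $y=D+(x-D)/\kappa\ge x$. The conditional mean of the right side is

$$\kappa-\frac{\kappa\Psi(y)}{\Psi(D)}+\frac{S(y)}{S(x)}\ge\kappa,$$

because $\Psi(y)/\Psi(D)\le\mu(x)S(y)/\Psi(x)=S(y)/S(x)$.

By optional stopping, the conditional expected time until the width exceeds $x$ is at most $3/(\kappa S(x))$. Markov's inequality gives (21). It also follows that $\hat w_k\to\infty$ a.s.

*Step 2: The squared steps are not summable.* Since $\mu$ is nonincreasing and $\Delta_k\ge\hat w_{k+1}-\hat w_k$,

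$$\sum_k\mu(\hat w_k)\Delta_k\ge\int_0^\infty\mu=\infty\quad\text{a.s.}$$

The first part of Lemma 1 gives $\sum_k\mu(\hat w_k)\mathbb E_k\Delta_k=\infty$. By (14) and (19), $\sum_k\mathbb E_k\Delta_k^2=\infty$. By (13), $\mathbb E_k\Delta_k^4\le C\,\mathbb E_k\Delta_k^2$. The second part of Lemma 1 now gives $\sum_k\Delta_k^2=\infty$ a.s.

*Step 3: A zero reference causes drift.* Suppose $r_k=0$ from some iteration on, and consider only those iterations. We show that a.s. $\|\hat\theta_k\|\ge34\beta$ for all large $k$.

Let $\bar\theta_{k+1}$ be the estimate before projection, and put $\nu_k=\hat\theta_k/\|\hat\theta_k\|$. Since $\hat\theta_k^\top f_k=0$, we have, as in [9],

$$\nu_k^\top\bar\theta_{k+1}=\|\hat\theta_k\|,\qquad\|\bar\theta_{k+1}\|^2=\|\hat\theta_k\|^2+\Delta_k^2\|f_k\|^2.\tag{22}$$

By (20) and the arithmetic–geometric mean inequality, $\nu_k^\top c\ge\sqrt{1200}\,\beta>34.5\beta$. Projection gives $\hat\theta_{k+1}=\lambda_k\bar\theta_{k+1}+(1-\lambda_k)c$ with $\lambda_k=R/\max\{R,\|\bar\theta_{k+1}-c\|\}$. Taking the inner product with $\nu_k$,

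$$\|\hat\theta_{k+1}\|\ge\lambda_k\|\hat\theta_k\|+34.5\beta(1-\lambda_k).\tag{23}$$

So once the estimate enters the region $\|\hat\theta\|\ge34\beta$, it stays there.

Suppose it never enters. Then (23) gives $\|\hat\theta_{k+1}\|-\|\hat\theta_k\|\ge\beta(1-\lambda_k)/2$, so $\sum_k(1-\lambda_k)<\infty$. Therefore

$$\sum_k\|\bar\theta_{k+1}-\hat\theta_{k+1}\|=R\sum_k(\lambda_k^{-1}-1)<\infty.$$

The estimates are bounded, so $\sum_k\big|\|\bar\theta_{k+1}\|^2-\|\hat\theta_{k+1}\|^2\big|<\infty$. Summing the second identity in (22) gives $\sum_k\Delta_k^2\|f_k\|^2<\infty$. By (19) and Step 2, this has probability zero.

*Step 4: The bias persists.* Consider consecutive iterations with $r_k=1$, starting at iteration $i$. Suppose that $\|\hat\theta_i\|\ge34\beta$ and that $|w_k|\le\hat w_i$ throughout. Let $D$ be the final width and $A$ the sum of the $\Delta_k$ over these iterations. Since $\int_{\hat w_i}^xg\le\beta^2(x-\hat w_i)$, summing (6) gives

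$$\frac{A^2}{\beta^2}\le2\int_{\hat w_i}^D(x-\hat w_i)g(x)\,dx\le\|\tilde\theta_i\|^2\le(40\beta)^2.$$

By (19), the estimate moves a total distance of at most $0.052A/\beta\le2.08\beta$. By (20), $\hat\theta_i^{(2)}\ge29.45\beta$. Thus $\hat\theta_k^{(2)}\ge27\beta$ throughout, and

$$v_k=21\beta u_k-1\le\frac{21\cdot1.02}{27}-1<-\frac15.$$

*Step 5: Construction of the reference.* Fix a sequence $\ell_1,\ell_2,\dots$ of positive integers in which every positive integer occurs infinitely often. We define deterministic stages recursively, starting from $k_1=1$.

Suppose the reference has been chosen before $k_j$. By Step 3, we can choose a good level $y_j$ so large that $S(y_j)\le1/4$, $n_j:=n(y_j)\ge k_j$, and

$$\mathbb P\big(\|\hat\theta_{k_j+n_j}\|<34\beta\big)\le2^{-j}\tag{24}$$

when the reference is zero from $k_j$ on. Stage $j$ consists of $n_j$ iterations with $r_k=0$, followed by $\ell_jn_j$ iterations with $r_k=1$. Put $k_{j+1}=k_j+(1+\ell_j)n_j$. By causality, (24) holds for the resulting reference.

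Let $E_j$ be the event that $\hat w_{k_j+n_j}>y_j$ and that $|w_k|\le y_j$ throughout the second part of stage $j$. By (21), independence, and $n_jS(y_j)\le7/\kappa$,

$$\mathbb P(E_j\mid\mathcal F_{k_j})\ge\tfrac12\big(1-2S(y_j)\big)^{\ell_jn_j}\ge\tfrac12e^{-28\ell_j/\kappa}.$$

Fix $\ell$. Apply Lemma 1 to the indicators of the events $E_j$ with $\ell_j=\ell$, along the filtration $(\mathcal F_{k_j})$. It shows that a.s. infinitely many of them occur. By the Borel–Cantelli lemma, only finitely many of the events in (24) occur.

Step 4 therefore applies to infinitely many stages with $\ell_j=\ell$. At the end of each, $N_K(1/5,0)/K\ge\ell/(\ell+2)$. Since $\ell$ is arbitrary, the first claim follows.

Finally, $v_k$ is bounded and $\mathcal F_k$-measurable, so $K^{-1}\sum_{k\le K}w_kv_k\to0$ a.s. by the martingale result quoted in Lemma 1. Expanding $(w_k+v_k)^2$ gives the second claim. ∎

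### E. Proof of Proposition 2

Put $R=16\bar w/\eta\ge8\bar w$. Take $T=\rho$, $f(X,u)=u$, $\theta=R$, $\mathcal B=[R,3R]$, $\hat\theta_1=2R$ and zero initial values. Let $r_1=R$, and $r_k=2\bar w$ for $k\ge2$.

Then $u_1=1/2$ and $-5R/8\le\varpi_1\le-3R/8$. Hence $\hat w_2=\frac45\eta|\varpi_1|\ge2\bar w$ and $3R/2\le\hat\theta_2\le2R$. As long as no further update occurs,

$$v_k=2\bar w(R/\hat\theta_2-1)\in[-\bar w,-2\bar w/3].$$

Then $|\varpi_k|\le2\bar w\le\hat w_2$, so by induction no further update ever occurs. ∎

### F. Proof of Theorem 4

*Part (a).* Since $g$ is nondecreasing, $(x-\bar w)g(x)\ge(x-\bar w)g(\bar w)$. Summing (6) gives

$$g(\bar w)\big((\hat w_{K+1}-\bar w)^2-\bar w^2\big)+\frac{2-\eta}\eta\sum_{k\le K}m_k^2\Delta_k^2\le\|\tilde\theta_1\|^2.$$

As $g(\bar w)\ge1$, we obtain $\hat w_k\le\bar w+\sqrt{2V_0}$ and $\Delta_k\to0$. By (4), $m_k$ is bounded, so $(|\varpi_k|-\hat w_k)_+\to0$. Now apply (5).

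*Part (b).* By Lemma 4, it suffices to prove (18). Write $M=M_K$ and suppose $\hat w_{K+1}>M$. Let $j\le K$ satisfy $\hat w_j\le M<\hat w_{j+1}$, and put $d=\hat w_{j+1}-\hat w_j$.

The upper half of $[\hat w_j,\hat w_{j+1}]$ lies above $M/2$, and $|w_j|-\hat w_j\le d$. By (3) and (11),

$$\tfrac12d\,g(M/2)\le\Delta_j\le2(d+R).$$

Thus $d\le4R/(g(M/2)-4)$ once $g(M/2)>4$. Summing (6) from $j+1$ to $K$ gives $g(M)(\hat w_{K+1}-\hat w_{j+1})^2\le4R^2$. Therefore

$$\hat w_{K+1}-M\le\frac{4R}{g(M/2)-4}+\frac{2R}{\sqrt{g(M)}}.$$

The right side tends to zero a.s., because $M_K\to\infty$ and $g$ is unbounded. ∎
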